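# A Short Proof of Strong Convergence of the Modified Relaxed Extragradient Method in Uniformly Convex and 2-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Wang and Yang on a general system of variational inequalities with two inverse-strongly accretive mappings and a nonexpansive mapping. The theorem says that, in a uniformly convex and 2-uniformly smooth Banach space and under suitable conditions on the parameters, their iteration on a sunny nonexpansive retract converges strongly to a common solution whenever one exists. We construct the limit by showing that an asymptotic radius is zero, and we obtain convergence from a one-step estimate for the distance to this limit. The only fixed point or convergence theorem that we quote is Banach's contraction principle.

## 1. Introduction

For a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $A:C\to H$, the variational inequality of Stampacchia [1] asks for $x^*\in C$ with

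$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Ceng et al. [2] solved a coupled system of two such inequalities by a relaxed extragradient method, and Saejung and Wongchan [3] later gave a short proof of that Hilbert space result.

Yao et al. [4], Qin et al. [5], and Wang and Yang [6] treated the system in a smooth Banach space $E$ with duality mapping $j$. Given $A,B:C\to E$ and $\lambda,\mu>0$, one seeks $(x^*,y^*)\in C\times C$ with

$$\begin{aligned}
\langle \lambda Ay^*+x^*-y^*,\,j(x-x^*)\rangle&\ge0,\quad\forall x\in C,\\
\langle \mu Bx^*+y^*-x^*,\,j(x-y^*)\rangle&\ge0,\quad\forall x\in C.
\end{aligned}\tag{1.2}$$

For uniformly convex and 2-uniformly smooth $E$ and inverse-strongly accretive $A$ and $B$, Theorem 3.1 of [6] approximates a solution for which $x^*$ is also fixed by a given nonexpansive mapping. The iteration is of Halpern type [7].

The proof in [6] follows the same pattern as those of Chidume and Chidume [8] and Suzuki [9]. It estimates differences of consecutive terms and applies Suzuki's lemma [10] to show that the iterates are approximate fixed points. It then uses Reich's theorem on approximating curves [11], an estimate of the kind used by Shioji and Takahashi [12], and Xu's lemma on recursive inequalities [13].

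The result can also be deduced from a theorem of Aoyama and Toyoda [14, Theorem 3.1] on strongly nonexpansive sequences, which extends work of Saejung [15]. That route avoids Suzuki's lemma. It first proves, by Maingé's lemma [16], that the distances to the expected limit converge, and then proves, by Xu's lemma, that they converge to zero. It too depends on Reich's theorem. The usual proofs of that theorem use a Banach limit or an asymptotic center to extract convergent subsequences, and then show that their limits agree; see Morales [17] and the account of Kohlenbach and Sipoş [18, Section 3].

In the present paper we simplify both the construction of the limit and the convergence argument.

First, one application of the smoothness inequality shows that the approximants in Reich's theorem have asymptotic radius zero. The whole sequence therefore converges, and no cluster points have to be extracted or compared. The use of an asymptotic center, and its perturbation toward the anchor, come from [17]; the use of its uniqueness is as in [18].

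Second, we show that for each $\varepsilon>0$ the distances $d_n$ from the iterates to the expected limit satisfy

$$d_{n+1}\le\max\{2\varepsilon,\ d_n-\varepsilon\alpha_n\}\quad\text{for all large }n, \tag{1.3}$$

where $\alpha_n$ is the weight of the anchor. Since $\sum\alpha_n=\infty$, convergence follows at once, without the lemmas of Suzuki, Maingé, or Xu. The idea of examining only the indices at which the distance nearly fails to decrease originates in [16] and in the lemmas of Saejung and Yotkaew [19] and He and Yang [20]. Estimate (1.3) is a direct way of using it.

## 2. Preliminaries

Throughout, $E$ is a real uniformly convex and 2-uniformly smooth Banach space, and $C\subset E$ is nonempty, closed, and convex. We write $F(T)$ for the fixed point set of $T$. The duality mapping $j:E\to E^*$ is determined by $\langle x,jx\rangle=\|x\|^2=\|jx\|^2$, and it satisfies $j(-x)=-jx$.

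The best smooth constant of $E$ is the least $K>0$ such that $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2$ for all $x,y\in E$. As in [21], we have

$$\|x\|^2+2\langle y,jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,jx\rangle+2K^2\|y\|^2,\quad\forall x,y\in E. \tag{2.1}$$

The left inequality restates $2\langle x+y,jx\rangle\le\|x+y\|^2+\|x\|^2$. Writing it for $-y$ and subtracting it from the inequality defining $K$ gives the right one. Nothing about $K$ other than (2.1) will be used.

By (2.1), for all $x,y,h\in E$,

$$2\langle h,jy\rangle\le\|y+h\|^2-\|y\|^2\le2\langle h,jx\rangle+2K^2\|y-x+h\|^2,$$

where the second step expands both squares about $x$. Taking the supremum of $\langle h,jy-jx\rangle$ over $\|h\|=\|y-x\|$, we recover the familiar bound

$$\|jy-jx\|\le4K^2\|y-x\|. \tag{2.2}$$

Uniform convexity provides, for each $\varepsilon>0$, a number $\eta(\varepsilon)>0$ such that $\|a+b\|\le2-\eta(\varepsilon)$ whenever $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\varepsilon$. We use it in the form

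$$\|a_n\|,\|b_n\|\le r_n\le R,\quad 2r_n-\|a_n+b_n\|\to0\quad\Longrightarrow\quad a_n-b_n\to0. \tag{2.3}$$

Indeed, if $\|a_n-b_n\|\ge\varepsilon$, then $r_n\ge\varepsilon/2$, and scaling gives $2r_n-\|a_n+b_n\|\ge(\varepsilon/2)\,\eta(\varepsilon/R)$.

For $\alpha>0$, a mapping $A:C\to E$ is *$\alpha$-inverse-strongly accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. For $D\subset M\subset E$, a *retraction* of $M$ onto $D$ is a mapping $Q:M\to D$ that fixes each point of $D$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in M$ and $t\ge0$ with $Qx+t(x-Qx)\in M$.

The first two lemmas are classical. We include their proofs to keep the argument self-contained.

**Lemma 2.1** (see [22]). *If $\{z_k\}$ is bounded in $E$, then $\varphi(p)=\limsup_{k\to\infty}\|z_k-p\|$ has exactly one minimizer on $C$.*

*Proof.* Let $r=\inf_C\varphi$, let $\{p_n\}$ and $\{p_n'\}$ be minimizing sequences, and put $r_n=\max\{\varphi(p_n),\varphi(p_n')\}+1/n$. Since $\varphi((p_n+p_n')/2)\ge r$, for each $n$ there is a $k$ such that $a_n=z_k-p_n$ and $b_n=z_k-p_n'$ satisfy

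$$\|a_n\|,\|b_n\|\le r_n,\qquad \|a_n+b_n\|\ge2r-1/n.$$

As $r_n\to r$, (2.3) gives $p_n-p_n'\to0$. This proves uniqueness. Applied to pairs of subsequences, it also shows that a minimizing sequence is Cauchy. Its limit is a minimizer because $\varphi$ is 1-Lipschitz. $\square$

**Lemma 2.2** (see [23, 24]). *Let $M\subset E$ be convex and let $\emptyset\ne D\subset M$. A mapping $Q:M\to D$ is a sunny nonexpansive retraction if and only if*

$$\langle x-Qx,j(p-Qx)\rangle\le0,\quad\forall x\in M,\ p\in D. \tag{2.4}$$

*There is at most one such mapping.*

*Proof.* If $Q$ is a sunny nonexpansive retraction, then $\|p-Qx\|\le\|p-Qx-t(x-Qx)\|$ for $0<t<1$. By (2.1), the left side of (2.4) is at most $K^2t\|x-Qx\|^2$. Now let $t\to0$.

Conversely, let $Q$ and $Q'$ satisfy (2.4). Taking $p=x\in D$ shows that $Q$ is a retraction. For $x,x'\in M$ and $e=Qx-Q'x'$, (2.4) gives

$$0\le\langle x-Qx,je\rangle,\qquad \|e\|^2\le\langle Qx-x',je\rangle.$$

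Adding these yields $\|e\|\le\|x-x'\|$, which proves uniqueness (take $x'=x$) and nonexpansiveness (take $Q'=Q$). If $x'=Qx+t(x-Qx)$ with $t\ge0$, the same two inequalities give $e=0$. Hence $Q$ is sunny. $\square$

The next lemma is what is usually obtained by combining Reich's theorem [11] with the estimate in [12]. We prove it directly from Browder's approximants [25].

**Lemma 2.3.** *Let $V:C\to C$ be nonexpansive with $F(V)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F(V)$, and*

$$\limsup_{n\to\infty}\langle u-Qu,j(v_n-Qu)\rangle\le0 \tag{2.5}$$

*for every $u\in C$ and every bounded sequence $\{v_n\}$ in $C$ with $v_n-Vv_n\to0$.*

*Proof.* Fix $u\in C$. For $k\ge1$, let $z_k\in C$ be the fixed point of the contraction $z\mapsto(u+kVz)/(k+1)$, so that $u-z_k=k(z_k-Vz_k)$. Nonexpansiveness gives $\langle(v-Vv)-(z_k-Vz_k),j(v-z_k)\rangle\ge0$, and hence

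$$\langle u-z_k,j(v-z_k)\rangle\le k\|v-Vv\|\,\|v-z_k\|,\quad\forall v\in C. \tag{2.6}$$

In particular,

$$\|z_k-p\|^2\le\langle u-p,j(z_k-p)\rangle,\quad\forall p\in F(V). \tag{2.7}$$

Thus $\{z_k\}$ is bounded, and $z_k-Vz_k=(u-z_k)/k\to0$.

Let $q$ be the minimizer on $C$ of $\varphi(p)=\limsup_k\|z_k-p\|$. From $\|z_k-Vq\|\le\|z_k-Vz_k\|+\|z_k-q\|$ we get $\varphi(Vq)\le\varphi(q)$, so $Vq=q$ by Lemma 2.1. For $0<s<1/2$, (2.1) and (2.7) now give

$$\|z_k-q-s(u-q)\|^2\le(1-2s)\|z_k-q\|^2+2K^2s^2\|u-q\|^2.$$

Since $q+s(u-q)\in C$ and $q$ is the minimizer, taking upper limits yields

$$\varphi(q)^2\le(1-2s)\varphi(q)^2+2K^2s^2\|u-q\|^2. \tag{2.8}$$

Thus $\varphi(q)^2\le K^2s\|u-q\|^2$. Letting $s\to0$ gives $\varphi(q)=0$, that is, $z_k\to q$.

Now let $\{v_n\}$ be as in the statement, and put $L=\sup_{n,k}\|v_n-z_k\|$. By (2.2) and (2.6),

$$\begin{aligned}
\langle u-q,j(v_n-q)\rangle
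&\le\langle u-q,j(v_n-z_k)\rangle+4K^2\|u-q\|\,\|z_k-q\|\\
&\le kL\|v_n-Vv_n\|+\big(L+4K^2\|u-q\|\big)\|z_k-q\|.
\end{aligned}$$

Letting $n\to\infty$ and then $k\to\infty$ proves (2.5) with $Qu:=q$. For constant sequences $v_n=p\in F(V)$, (2.5) becomes (2.4). So $Q$ is a sunny nonexpansive retraction by Lemma 2.2. $\square$

## 3. Main Result

The following statement contains Theorem 3.1 of [6].

**Theorem 3.1.** *Let $E$ be a real uniformly convex and 2-uniformly smooth Banach space, and let $K$ be its best smooth constant, or any positive constant satisfying (2.1). Let $C\subset E$ be nonempty, closed, and convex, with a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. Let $A:C\to E$ be $\alpha$-inverse-strongly accretive, $B:C\to E$ be $\beta$-inverse-strongly accretive, and $S:C\to C$ be nonexpansive. For $0<\lambda\le\alpha/K^2$ and $0<\mu\le\beta/K^2$, put*

$$G=Q_C(I-\lambda A)Q_C(I-\mu B),$$

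*and suppose that $F=F(S)\cap F(G)\ne\emptyset$. Given $u,x_1\in C$, define*

$$\begin{aligned}
y_n&=Q_C(x_n-\mu Bx_n),\\
x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_nSx_n+(1-\delta_n)Q_C(y_n-\lambda Ay_n)\big],\quad n\ge1,
\end{aligned}\tag{3.1}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\delta_n\in[0,1]$ satisfy*

1. *$\alpha_n+\beta_n+\gamma_n=1$ for every $n$;*
2. *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
3. *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
4. *$0<\liminf_n\delta_n\le\limsup_n\delta_n<1$.*

*Then there is a unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and $\{x_n\}$ converges strongly to $\bar x=Q_Fu$. Moreover, with $\bar y=Q_C(\bar x-\mu B\bar x)$, the pair $(\bar x,\bar y)$ solves (1.2).*

*Proof.* The argument has three steps.

*Step 1. We identify the limit.* This step uses standard arguments from [26, 27]. By (2.1), for $x,y\in C$,

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ax-Ay\|^2\le\|x-y\|^2.$$

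The same computation applies to $I-\mu B$. Hence $G$ and $V=(S+G)/2$ are nonexpansive self-mappings of $C$.

Clearly $F\subset F(V)$. Conversely, let $Vx=x$ and choose $p\in F$. The vectors $Sx-p$ and $Gx-p$ have norm at most $\|x-p\|$, and their sum is $2(x-p)$. By (2.3) they are equal, so $Sx=Gx=x$. Thus $F(V)=F$, and Lemmas 2.2 and 2.3 show that $Q_F$ exists and is unique.

Put $\bar x=Q_Fu$ and $\bar y=Q_C(\bar x-\mu B\bar x)$. Then $\bar x=G\bar x=Q_C(\bar y-\lambda A\bar y)$. Inequality (2.4) for $Q_C$, at the points $\bar y-\lambda A\bar y$ and $\bar x-\mu B\bar x$, is exactly (1.2) for $(\bar x,\bar y)$.

*Step 2. Put $d_n=\|x_n-\bar x\|$ and fix $\varepsilon>0$. We show that*

$$d_{n+1}\le\max\{2\varepsilon,\ d_n-\varepsilon\alpha_n\}\quad\text{for all large }n. \tag{3.2}$$

Write (3.1) as

$$x_{n+1}-\bar x=\alpha_n(u-\bar x)+\beta_n(x_n-\bar x)+\gamma_n\delta_n(Sx_n-\bar x)+\gamma_n(1-\delta_n)(Gx_n-\bar x). \tag{3.3}$$

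The vectors $x_n-\bar x$, $Sx_n-\bar x$, and $Gx_n-\bar x$ have norm at most $d_n$, and their weights add up to $1-\alpha_n$. By induction, $d_n\le\max\{d_1,\|u-\bar x\|\}$.

By conditions (1)–(4), there is a $\kappa>0$ such that these three weights are at least $\kappa$ for all large $n$. Let $T$ be $S$ or $G$. Split off $\kappa[(x_n-\bar x)+(Tx_n-\bar x)]$ from the right side of (3.3). What remains has norm at most $\alpha_n\|u-\bar x\|+(1-2\kappa)d_n$. Therefore, for large $n$,

$$0\le\kappa\big(2d_n-\|(x_n-\bar x)+(Tx_n-\bar x)\|\big)\le d_n-d_{n+1}+\alpha_n\|u-\bar x\|. \tag{3.4}$$

Suppose that (3.2) is false. Then there is an infinite set $N$ of indices such that

$$d_{n+1}>2\varepsilon,\qquad d_n-d_{n+1}<\varepsilon\alpha_n,\qquad\forall n\in N. \tag{3.5}$$

For $n\in N$, the right side of (3.4) is at most $\alpha_n(\varepsilon+\|u-\bar x\|)$, which tends to $0$. By (2.3), $x_n-Sx_n\to0$ and $x_n-Gx_n\to0$ along $N$. Then (3.3) gives $x_{n+1}-x_n\to0$ along $N$, and so

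$$\|x_{n+1}-Vx_{n+1}\|\le2\|x_{n+1}-x_n\|+\|x_n-Vx_n\|\to0\quad\text{along }N.$$

Lemma 2.3 now yields

$$\limsup_{n\to\infty,\ n\in N}\langle u-\bar x,j(x_{n+1}-\bar x)\rangle\le0. \tag{3.6}$$

However, pairing (3.3) with $j(x_{n+1}-\bar x)$ and using (3.5), we find for every $n\in N$ that

$$\begin{aligned}
\alpha_n\langle u-\bar x,j(x_{n+1}-\bar x)\rangle
&\ge d_{n+1}^2-(1-\alpha_n)d_nd_{n+1}\\
&=d_{n+1}\big[\alpha_nd_{n+1}-(1-\alpha_n)(d_n-d_{n+1})\big]\\
&\ge2\varepsilon\,[\,2\varepsilon\alpha_n-\varepsilon\alpha_n\,]=2\varepsilon^2\alpha_n.
\end{aligned}$$

Since $\alpha_n>0$, this contradicts (3.6). Hence (3.2) holds.

*Step 3. We conclude that $x_n\to\bar x$.* Let the inequality in (3.2) hold for $n\ge n_0$. Since $d_n\ge0$ and $\sum\alpha_n=\infty$, we cannot have $d_{n+1}\le d_n-\varepsilon\alpha_n$ for every $n\ge n_0$. So $d_m\le2\varepsilon$ for some $m>n_0$, and then (3.2) gives $d_n\le2\varepsilon$ for all $n\ge m$. As $\varepsilon>0$ was arbitrary, $d_n\to0$. $\square$

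*Remark 3.2.* Theorem 3.1 of [6] is the case in which $x_1=u$, $\delta_n\to\delta\in(0,1)$, $\lambda<\alpha/K^2$, and $\mu<\beta/K^2$. Convergence of $\{\delta_n\}$ is unnecessary here because we never compare the mappings used at different steps. This slightly more general statement can also be derived from [14], so our contribution is the proof.

The Hilbert space corollary in [6] follows as well.

**Corollary 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $A,B:C\to H$ be inverse-strongly monotone with constants $\alpha$ and $\beta$, and let $S:C\to C$ be nonexpansive. Let $0<\lambda\le2\alpha$ and $0<\mu\le2\beta$, and define $G$, $F$, and $\{x_n\}$ as in Theorem 3.1 with $Q_C=P_C$. If $F\ne\emptyset$ and conditions (1)–(4) hold, then $\{x_n\}$ converges strongly to $\bar x=P_Fu$, and $(\bar x,P_C(\bar x-\mu B\bar x))$ solves (1.2) with $j=I$.*

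*Proof.* In $H$ we have $j=I$, (2.1) holds with $K^2=1/2$, and (2.4) is the usual characterization of the metric projection. Apply Theorem 3.1. $\square$

*Remark 3.4.* Estimate (3.2) replaces the difference estimates, Suzuki's lemma, and Xu's lemma in [6]. It also replaces the two successive convergence arguments in [14, Lemma 3.3] and their supporting lemmas on eventually increasing index functions. Both papers take Reich's theorem as known, whereas here the required case is proved by (2.8). The results of [11, 14] cover wider classes of spaces than ours. The shortcuts above use uniform convexity and (2.1), both of which are available under the hypotheses of [6].
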